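\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{maintheorem}{Main Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Local Complexity Bounds for Singular Learning Models\\ without the Splitting Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{local real log canonical threshold} (local RLCT) measures the complexity of a singular learning model near a minimizer of its generalization error.
Muta and Imaizumi proved that it controls (I) the rank of the Hessian of the generalization error and (II) a local covering number of the loss class.
Their proof rests on the analytic splitting lemma and on invariance and comparison properties of the RLCT.
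We prove both theorems, under the same hypotheses, directly from the definitions.
For (I), we cut a ball into parallel affine slices and apply Taylor's formula at a minimum point of each slice. No implicit function or change of coordinates is needed.
For (II), we linearize the loss and count separated points.
The constants are explicit and independent of the radius of the neighborhood.
\end{abstract}

\noindent\textbf{Keywords:} singular learning theory, real log canonical threshold, Hessian rank, covering number, strong convexity

\section{Introduction}

\subsection{Background}

The generalization error $R$ of an overparameterized model typically has degenerate minimizers, so the number of parameters overstates the complexity of the model.
\emph{Singular learning theory} \cite{watanabe} replaces half of this number by the real log canonical threshold (RLCT).
Its local version $\lambda(w_*)$ at a minimizer $w_*$ is also called the local learning coefficient \cite{lau}.

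Muta and Imaizumi \cite{mi} connected the local RLCT with two classical measures of complexity.
Their first main theorem is the inequality $\operatorname{rank}\nabla^2R(w_*)\le 2\lambda(w_*)$.
Their second, which depends on the first, is a local covering number bound with exponent $2\lambda$.

Their proof brings $R$ into the normal form $\|u\|^2+\mathrm{Res}(v)$ by an analytic diffeomorphism.
This is the splitting lemma, whose proof uses the implicit function theorem, the square root of a matrix-valued function, and the inversion of a nonlinear map.
One must then show that the RLCT is invariant under diffeomorphisms and monotone in the function, and compute it for a sum of squares.

\subsection{Our study}

We give short, self-contained proofs of both main theorems of \cite{mi}.
\begin{itemize}
\item \textit{Hessian rank bound (Main Theorem~\ref{thm:rank})}:
We estimate the integral that defines the RLCT in the original coordinates.
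One application of Taylor's formula replaces the splitting lemma, and neither the invariance nor the monotonicity of the RLCT is used.
The estimate needs only two continuous derivatives.

\item \textit{Local covering bound (Main Theorem~\ref{thm:cover})}:
A first-order expansion of the loss replaces the direction-wise gradient estimates and the ellipsoid comparison in \cite{mi}.
The bound is also slightly stronger.
As a consequence, the exponent $2\lambda$ can be lowered to $\lambda$ after a change of constants, and this is optimal (Section~\ref{sec:application}).
\end{itemize}

The idea of the first proof is as follows.
Let $U$ be the range of the Hessian and $r=\dim U$.
On every slice of a small ball parallel to $U$, the function $f=R-R(w_*)$ is nonnegative and strongly convex.
It therefore dominates a multiple of the squared distance to one point of the slice, and $f^{-t}$ is integrable on the slice for $t<r/2$.
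The bound does not depend on where this point lies.
Hence we never need to know how the point moves with the slice, which is the purpose of the implicit function theorem in the splitting lemma.

\subsection{Related Works}

We discuss (i) earlier proofs of the rank bound, (ii) estimates for convex functions, and (iii) covering numbers.

(i) The relation between the Hessian rank and the local RLCT was sketched by Wang et al.\ \cite[Appendix~D.3]{wang} and proved in \cite{mi}.
L\v{z}i\v{c}a\v{r} \cite[Appendix~H]{lzicar} derives it from the analytic Morse lemma with parameters and the asymptotics of Laplace integrals.
For errors comparable to $\|F\|^2$ with $F$ an analytic map, Ferry, Monod and Yano \cite[Corollary~2.2.4]{fmy} split off half the rank of the Jacobian of $F$ by the analytic inverse function theorem.
These three proofs all construct a normal form.
A normal form also identifies the residual singularity, but the inequality does not require this information.

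(ii) The ingredients of our argument are classical.
The quadratic growth of a strongly convex function away from a constrained minimizer is a textbook fact in optimization \cite[Chapter~2]{nesterov}.
Integrating an estimate that is uniform over slices is a standard device for sublevel sets \cite{ccw}.
Carbery \cite{carbery} proved a uniform sublevel set estimate for nonnegative convex functions under a lower bound on the Hessian determinant; see also \cite{steinerberger,chenyang}.
We do not invoke these results.
Our contribution is the observation that the elementary strongly convex case, applied slice by slice, already gives the rank bound.

(iii) For the covering bound we keep the strategy of \cite{mi} and shorten its execution.
In particular, the fact that the gradient of the loss is almost surely orthogonal to the kernel of the Hessian comes from that paper; we reprove it below.
Counting separated points by volume is standard \cite[Chapter~5]{wainwright}.

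\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_{\mathrm{op}}$ for the operator norm, and $\|\cdot\|_\infty$ for the norm of $L^\infty(P)$.
Open and closed balls are $B_\delta(w)$ and $\overline{B_\delta}(w)$.
The symbol $\preceq$ denotes the positive semidefinite order.
Integrals over an affine subspace are taken with respect to its own Lebesgue measure.

\section{Preliminaries}

\subsection{Setup: Learning from Data}

The setting is that of \cite{mi}.
Parameters range over a bounded open set $W\subset\mathbb{R}^d$.
A data point $Z=(X,Y)$ has law $P$ on a compact set $\mathcal{Z}=\mathcal{X}\times\mathcal{Y}\subset\mathbb{R}^m$.
The model $\phi_w:\mathcal{X}\to\mathcal{Y}$ incurs the loss $\ell(z,w)=\mathcal{L}(y,\phi_w(x))\ge0$ at $z=(x,y)$.
Its generalization error is $R(w)=\mathbb{E}[\ell(Z,w)]$, and $W_0$ denotes the set of global minimizers of $R$.

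\begin{assumption}\label{a:real}
Some $\phi_w$ with $w\in W$ minimizes the expected loss among all measurable maps $\mathcal{X}\to\mathcal{Y}$.
\end{assumption}

\begin{assumption}\label{a:analytic}
There is an open set $\mathcal{O}\supset\mathcal{Z}$ such that $\ell$ is real analytic on $\mathcal{O}\times W$.
\end{assumption}

\begin{assumption}\label{a:cov}
There is $\alpha>0$ such that $\operatorname{Cov}(\nabla_w\ell(Z,w_0))\preceq\alpha\nabla^2R(w_0)$ for all $w_0\in W_0$.
\end{assumption}

Assumption~\ref{a:real} serves only to make $W_0$ nonempty.
By Assumption~\ref{a:analytic}, the functions $\ell$, $\nabla_w\ell$ and $\nabla_w^2\ell$ are continuous on $\mathcal{Z}\times W$.
Since $\mathcal{Z}$ is compact, $R$ is $C^2$ and may be differentiated under the expectation.
This is all the regularity that our estimates use.
The analyticity of $R$ (Appendix~\ref{app:analytic}) is needed only for the RLCT to be defined.

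\subsection{Local Complexity Measures}

The first measure is the Hessian rank $\operatorname{rank}\nabla^2R(w_*)$ at a local minimizer $w_*$.
The second is the covering number of the local loss class
\[
\mathcal{F}_\ell(B_\delta(w_0))=\{\ell(\cdot,w):w\in B_\delta(w_0)\}\qquad(w_0\in W_0).
\]

\begin{definition}[Covering Number]
For $\mathcal{F}\subset L^\infty(P)$ and $\tau>0$, let $N(\mathcal{F},L^\infty(P),\tau)$ be the least number of closed balls of radius $\tau$, with centers in $\mathcal{F}$, that cover $\mathcal{F}$.
\end{definition}

\subsection{Local Real Log Canonical Threshold}

\begin{definition}[Local RLCT]\label{def:rlct}
Let $w_*$ be a local minimizer of $R$, and let $K=\overline{B_\delta}(w_*)\subset W$ be so small that $R\ge R(w_*)$ on $K$.
The RLCT $\lambda(R,K)$ is the absolute value of the largest pole of the meromorphic continuation of
\[
\zeta(s)=\int_K\bigl(R(w)-R(w_*)\bigr)^s\,dw\qquad(\operatorname{Re}s>0).
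\]
The local RLCT is $\lambda(w_*)=\lim_{\delta\to0}\lambda(R,\overline{B_\delta}(w_*))$.
\end{definition}

It is classical that this definition makes sense: for analytic $R$, the continuation to $\mathbb{C}$ exists, its poles are negative real numbers, and the limit exists \cite{atiyah,watanabe,lin}.
If $R$ is constant near $w_*$, there is no pole and we set $\lambda(w_*)=\infty$.
We use no property of the RLCT beyond its definition.

\section{Main Results}

We prove the rank bound first and then use it for the covering bound.

\subsection{Hessian Rank Bound}

\begin{maintheorem}[{\cite[Main Theorem~1]{mi}}]\label{thm:rank}
If Assumption~\ref{a:analytic} holds, then every local minimizer $w_*\in W$ of $R$ satisfies
\[
\operatorname{rank}\nabla^2R(w_*)\le2\lambda(w_*).
\]
\end{maintheorem}

\begin{proof}
Put $f=R-R(w_*)$, let $U$ be the range of $\nabla^2f(w_*)$, and let $r=\dim U$. We may assume $r\ge1$.
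The Hessian at a local minimizer is positive semidefinite, hence positive definite on $U$.
By continuity there is $c>0$ such that, on every sufficiently small ball $K=\overline{B_\delta}(w_*)$,
\[
f(w)\ge0,\qquad\langle\nabla^2f(w)u,u\rangle\ge2c\|u\|^2\qquad(w\in K,\ u\in U).
\]

Consider a nonempty slice $K_v=K\cap(v+U)$, where $v\in U^\perp$.
It is compact and convex. Let $p$ minimize $f$ on $K_v$, and let $w\in K_v$.
The segment from $p$ to $w$ lies in $K_v$, so $\langle\nabla f(p),w-p\rangle\ge0$.
Also $f(p)\ge0$ and $w-p\in U$.
Taylor's formula therefore gives, for some $\xi$ on this segment,
\begin{equation}\label{eq:growth}
f(w)=f(p)+\langle\nabla f(p),w-p\rangle+\tfrac12\langle\nabla^2f(\xi)(w-p),w-p\rangle\ \ge\ c\|w-p\|^2 .
\end{equation}
Hence, for $0<t<r/2$ and with the convention $0^{-t}=\infty$,
\[
\int_{K_v}f^{-t}\ \le\ c^{-t}\int_{u\in U,\ \|u\|\le2\delta}\|u\|^{-2t}\,du\ <\ \infty .
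\]
This bound does not depend on $v$, and $K_v$ is empty for $v$ outside a bounded set.
By Tonelli's theorem, $\int_Kf^{-t}\,dw<\infty$.

In particular, $f>0$ almost everywhere on $K$.
On each strip $-t\le\operatorname{Re}s\le T$, the function $|f^s|$ is dominated by the integrable function $f^{-t}+f^T$.
Thus the integral defining $\zeta$ is holomorphic on $\operatorname{Re}s>-r/2$, and $\zeta$ has no pole there.
This gives $\lambda(R,K)\ge r/2$, and letting $\delta\to0$ completes the proof.
\end{proof}

\begin{remark}
The point $p$ must be allowed to move with the slice. For example, $f(u,v)=(u-v^2)^2$ dominates no positive multiple of $u^2$ near the origin.
However, $p$ may lie on the boundary of the slice, and it need not be chosen measurably in $v$, because Tonelli's theorem is applied to $f^{-t}$ itself.
\end{remark}

\subsection{Local Covering Bound}

Let $w_0\in W_0$.
Fix $\delta_0\in(0,1]$ with $\overline{B_{\delta_0}}(w_0)\subset W$. By compactness there are $L,C>0$ such that
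\begin{equation}\label{eq:constants}
\|\nabla_w\ell(z,w_0)\|\le L,\qquad
\|\nabla_w^2\ell(z,w)\|_{\mathrm{op}}\le C
\qquad\bigl(z\in\mathcal{Z},\ w\in\overline{B_{\delta_0}}(w_0)\bigr).
\end{equation}

\begin{maintheorem}[{cf.\ \cite[Main Theorem~2]{mi}}]\label{thm:cover}
Suppose that Assumptions~\ref{a:real}--\ref{a:cov} hold. Let $w_0\in W_0$, let $r=\operatorname{rank}\nabla^2R(w_0)$, and take $\delta_0,L,C$ as in \eqref{eq:constants}.
Then for all $\delta\in(0,\delta_0]$ and all $\tau>\rho_\delta:=C\delta^2$,
\[
N\bigl(\mathcal{F}_\ell(B_\delta(w_0)),L^\infty(P),\tau\bigr)
\le\Bigl(1+\frac{2L\delta}{\tau-\rho_\delta}\Bigr)^{r}
\le\Bigl(1+\frac{2L}{\tau-\rho_\delta}\Bigr)^{2\lambda(w_0)}.
\]
\end{maintheorem}

The theorem in \cite{mi} asserts the outer inequality for some $L,C,\delta>0$.
We fix $L$ and $C$ before $\delta$, since otherwise one could simply make $C\delta^2$ exceed the diameter of the class.

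\begin{proof}
Let $H=\nabla^2R(w_0)$, let $\Pi$ be the orthogonal projection onto its range $U$, and put $g=\nabla_w\ell(Z,w_0)$.
Since $\mathbb{E}[g]=\nabla R(w_0)=0$, Assumption~\ref{a:cov} gives
$\mathbb{E}[\langle g,v\rangle^2]\le\alpha\langle Hv,v\rangle=0$ for each $v$ in a basis of $\ker H=U^\perp$.
Hence $g\in U$ almost surely.
By Taylor's formula, every $w\in B_\delta(w_0)$ then satisfies
\[
\bigl|\ell(Z,w)-\ell(Z,w_0)-\langle g,\Pi(w-w_0)\rangle\bigr|\le\rho_\delta/2\qquad\text{almost surely}.
\]
Applying this to two points $w,w'\in B_\delta(w_0)$ yields
\begin{equation}\label{eq:diff}
\|\ell(\cdot,w)-\ell(\cdot,w')\|_\infty\le L\|\Pi(w-w')\|+\rho_\delta .
\end{equation}

Suppose that the losses of $w_1,\dots,w_k\in B_\delta(w_0)$ are pairwise more than $\tau$ apart.
By \eqref{eq:diff}, the points $\Pi(w_i-w_0)$ are pairwise more than $\varepsilon=(\tau-\rho_\delta)/L$ apart.
The balls of radius $\varepsilon/2$ in $U$ around them are disjoint and lie in a ball of radius $\delta+\varepsilon/2$.
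Comparing volumes gives $k\le(1+2\delta/\varepsilon)^r$. This also holds for $r=0$, since then $U=\{0\}$ and $k=1$.
A family with the largest possible $k$ is a $\tau$-cover, which proves the first inequality.
The second follows from $\delta\le1$ and Main Theorem~\ref{thm:rank}.
\end{proof}

\section{Application}\label{sec:application}

Both main theorems are now proved.
The extra factor $\delta$ in Main Theorem~\ref{thm:cover} allows us to halve the exponent, at the cost of doubling the threshold $\rho_\delta$.

\begin{corollary}\label{cor:half}
In the setting of Main Theorem~\ref{thm:cover}, for all $\delta\in(0,\delta_0]$ and $\tau>2C\delta^2$,
\[
N\bigl(\mathcal{F}_\ell(B_\delta(w_0)),L^\infty(P),\tau\bigr)\le\Bigl(1+\frac{24L^2}{C\tau}\Bigr)^{\lambda(w_0)}.
\]
\end{corollary}

\begin{proof}
Since $\tau-\rho_\delta>\tau/2$ and $\delta<\sqrt{\tau/(2C)}$, we have
\[
\frac{2L\delta}{\tau-\rho_\delta}<a:=\sqrt{\frac{8L^2}{C\tau}}.
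\]
If $a\le1$, then \eqref{eq:diff} shows that the class has diameter at most $2L\delta+\rho_\delta<\tau$, so one ball suffices.
If $a>1$, the two main theorems bound the covering number by $(1+a)^r\le(1+3a^2)^{r/2}\le(1+3a^2)^{\lambda(w_0)}$.
\end{proof}

\begin{example}[Optimality of the exponent]
Let $\mathcal{X}$ be a point, $\mathcal{Y}=[-1,1]^d$, $W=(-1,1)^d$, $\phi_w=w$ and $\ell(y,w)=\frac12\|y-w\|^2$.
Let $Y$ be uniform on $\{-1,1\}^d$.
Then $R(w)=\frac12(d+\|w\|^2)$, and Assumptions~\ref{a:real}--\ref{a:cov} hold with $W_0=\{0\}$ and $\alpha=1$.
Polar coordinates give $\lambda(0)=d/2$.

The difference $\ell(y,w)-\ell(y,w')$ equals $\langle y,w'-w\rangle$ plus a term independent of $y$.
Evaluating it at a sign vector of $w'-w$ and at the opposite vector shows that $\|\ell(\cdot,w)-\ell(\cdot,w')\|_\infty\ge\|w-w'\|$.
By volume comparison, the covering number is at least $(\delta/\tau)^d$.
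For $\tau=A\delta^2$ with any fixed $A>0$, this equals $(A\tau)^{-\lambda(0)}$.
Letting $\delta\to0$, we see that no smaller exponent is possible here with constants independent of $\delta$.
\end{example}

\section{Conclusion}

The Hessian rank bound follows by integrating the single inequality \eqref{eq:growth}, and the local covering bound then follows from the linearization \eqref{eq:diff}.
Neither proof requires a normal form for the singularity.
The first proof shows that $(R-R(w_*))^{-t}$ is integrable near $w_*$ for $0<t<\frac12\operatorname{rank}\nabla^2R(w_*)$ whenever $R$ is $C^2$.
Both theorems therefore extend to losses for which $\ell$, $\nabla_w\ell$ and $\nabla_w^2\ell$ are merely continuous, provided that $\lambda(w_*)$ is defined as the supremum of the $t\ge0$ for which this local integrability holds.

\appendix

\section{Analyticity of Generalization Error}\label{app:analytic}

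For completeness, we check that Definition~\ref{def:rlct} applies under Assumption~\ref{a:analytic}.
The real analytic function $\ell$ extends holomorphically to an open set $\Omega\subset\mathbb{C}^{m+d}$ containing $\mathcal{O}\times W$.
Let $\bar w\in W$.
Since $\mathcal{Z}$ is compact, there is an open polydisc $D$ centered at $\bar w$ with $\mathcal{Z}\times\overline{D}\subset\Omega$.
On $\mathcal{Z}\times D$ the extension is bounded, continuous, and holomorphic in $w$.
Its integral with respect to $P$ is therefore holomorphic on $D$, so $R$ is real analytic near $\bar w$.

\end{document}
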